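# Metric Non-Collapse for Contracting Latent World Models: The Exact Critical Rate and a Transition at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a stable controlled system has a non-collapsed latent model whose transition is a Euclidean contraction. The answer is always yes in state dimension at most three, and can be no from dimension four on. For an explicit stable system in $\mathbb R^4$, every exact contracting model has a constant encoder, whatever the latent dimension, and approximate models obey a quantitative collapse bound. More generally, we identify the critical stability rate for each state dimension $d$ and each Hölder exponent $\theta\in[0,1]$ of the encoder. It is the reciprocal of the largest distance from a $d$-dimensional normed space to a subspace of $L_{2\theta}$. We compute this rate exactly in the plane, determine the order of the best Hölder exponent in dimension three, and show that the rate is $(1+o(1))d^{-1/2}$ for every $\theta$.

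## 1. Introduction

A latent model intended for long-horizon control faces two demands. Its encoder must keep distinct states apart, and its transition should damp errors. This paper asks whether both demands can be met whenever the physical system is itself stable.

Bensoussan, Phung, and Tran [1] study a controlled system together with a Euclidean latent model,
$$
s_{t+1}=G(s_t,a_t),\qquad z_t=\psi(s_t),\qquad z_{t+1}\approx F(z_t,a_t).
$$
Their metric hinge certifies a co-Lipschitz constant $c_*>0$ for $\psi$ and a uniform one-step residual $\eta$. Their planning bound also involves the Lipschitz constant $L_F$ of $F$ in $z$. When $L_F<1$, the rollout error in state units is at most
$$
\frac{\eta}{c_*(1-L_F)}\tag{1.1}
$$
at every horizon. When $L_F>1$, the bound is exponential in the horizon. It is therefore tempting to impose $L_F<1$ on the architecture, as is done for stable recurrent models [2].

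The constant $L_F$ depends on the encoder, and the encoder has much freedom. The latent dimension is arbitrary, and because non-collapse is a one-sided condition, even Hölder embeddings qualify. We show that a single invariant of normed spaces decides what this freedom can achieve:
$$
\boxed{\begin{array}{c}
\text{stability rate}\ \times\ \text{largest distance to } L_{2\theta}\\[1mm]
\begin{array}{cc}
<1\ \swarrow & \searrow\ >1\\
\text{a faithful contracting model always exists}\quad & \quad\text{contraction can force collapse}
\end{array}\end{array}}
$$

**Statement of novelty.** The sharp threshold for linear systems and linear changes of coordinates is due to Ando and Shih [3]. We obtain the sharp threshold for nonlinear systems, nonlinear encoders of any prescribed Hölder regularity, and unrestricted latent dimension.

The paper contributes:

1. a collapse theorem for all Hilbert latent spaces, with a linear stability estimate;
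2. a matching construction of exact finite-dimensional contracting models;
3. explicit values and sharp asymptotics of the threshold.

**Theorem 1.1 (Critical rate, informal form).** *Let $r_d(\theta)$ be the largest $r\le1$ such that every $d$-dimensional system with stability rate below $r$ has an exact, co-Lipschitz, contracting latent model with a $\theta$-Hölder encoder. Here $\theta=0$ means continuity. Then $1/r_d(\theta)$ is the largest distance from a $d$-dimensional normed space to a subspace of $L_{2\theta}$. In particular:*

| Case | Critical rate |
|---|---|
| $d=2$ | $r_2(\theta)=1$ for $\theta\le\frac12$, and $r_2(\theta)=2^{1/(2\theta)-1}$ for $\theta\ge\frac12$ |
| $d=3$ | $e^{-C\theta}\le r_3(\theta)\le e^{-\theta/9}$, so $r_3(0)=1$ |
| $d\ge4$ | $r_d(\theta)\le e^{-1/(2e^2)}<0.935$ for every $\theta$ |
| $\theta=1$ | $r_d(1)=d^{-1/2}$ |
| $d\to\infty$ | $r_d(\theta)=(1+o(1))\,d^{-1/2}$, uniformly in $\theta$ |

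*Moreover, for an explicit stable system in $\mathbb R^4$, the quantity (1.1) has a positive lower bound that is independent of the latent model.*

Section 2 reviews earlier work, and Sections 3–4 give the definitions. Sections 5–7 prove the theorem. Sections 8–9 treat consequences and scope.

## 2. Relation to simultaneous contractibility, metric embeddings, and positive definite functions

**Simultaneous contractibility.** Ando and Shih [3] proved that a bounded set of $d\times d$ matrices with joint spectral radius below $d^{-1/2}$ is simultaneously similar to a set of Euclidean contractions, and that this constant is optimal. Polynomial lifts reduce the loss for linear switched systems [4]. Our obstruction shows that once the actions can also translate the state, no continuous lift improves the constant asymptotically.

**Contraction metrics.** Incremental stability is usually certified by a Riemannian or Finsler metric on the state space [5, 6], and its relation to Koopman embeddings is studied in [7]. A latent model must contract straight-line distances in the ambient Euclidean space, which is a more restrictive requirement. Our construction starts from a nonlinear version of the Rota–Strang norm [8].

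**Iterated function systems.** Banakh, Nowak, and Strobin [9] showed that the attractor of a finite contracting system, if doubling, has a Hölder embedding in Euclidean space in which a sufficiently high *iterate* of the system contracts. We determine when one step suffices for smooth systems. To reach finite latent dimension we use the snowflake theorem of Gottlieb and Krauthgamer [10].

**Positive definite functions.** The link between kernels and Hilbert embeddings is due to Schoenberg [11]. Every normed plane embeds isometrically in $L_1$ [12], while $\ell_\infty^3$ embeds in no $L_p$ with $0<p\le2$ [13]. Kalton, Koldobsky, Yaskin, and Yaskina [14] introduced embedding in $L_0$. They proved that it holds for all normed spaces of dimension three and fails for some of dimension four. Koldobsky [15] showed that a nonconstant continuous positive definite function of a norm forces embedding in $L_0$, and a volume comparison problem with the same transition appears in [16]. These results are the geometric source of our transition at dimension four.

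**Techniques.** Section 5 combines integration over scales, as in [15], with averaging over translations, as in [17]. Metric cotype [18] gives related obstructions in high dimension. Lemma 6.2 is a Gårding-type inequality in the style of [19], proved here in the form we need.

## 3. Stable controlled systems and contracting latent models

A *system* consists of a compact convex set $S\subset\mathbb R^d$ with nonempty interior, a nonempty compact set $A\subset\mathbb R^{d_a}$, and a map $G:S\times A\to S$ with a $C^{1,1}$ extension to a neighborhood. We write $G_a=G(\cdot,a)$, and $G_{\mathbf a}$ for the composition along an action sequence. The Euclidean norm is $|\cdot|$. The observation map in [1] is bi-Lipschitz, so we work directly with the state encoder $\psi$.

**Definition 3.1 (Stability rate).** Set
$$
\rho(G):=\lim_{T\to\infty}\ \sup_{\mathbf a\in A^T}\operatorname{Lip}(G_{\mathbf a})^{1/T}.
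$$
The limit exists by submultiplicativity. The system is *stable* if $\rho(G)<1$, which is uniform incremental exponential stability.

**Definition 3.2 (Latent model).** A *latent model* consists of a subset $K_Z$ of a real Hilbert space $Z$ and continuous maps $\psi:S\to K_Z$ and $F:K_Z\times A\to K_Z$. Put $D(x,y):=\|\psi(x)-\psi(y)\|_Z$ and
$$
\eta:=\sup_{s,a}\|\psi(G_as)-F(\psi(s),a)\|_Z,\qquad
c_*:=\inf_{x\ne y}\frac{D(x,y)}{|x-y|},\qquad
L_F:=\sup_a\operatorname{Lip}F(\cdot,a).
$$

The triangle inequality gives
$$
D(G_ax,G_ay)\le L_FD(x,y)+2\eta.\tag{3.1}
$$

**Definition 3.3 (Critical rate).** For $\theta\in[0,1]$, a *contracting $\theta$-realization* is a latent model with $\dim Z<\infty$, $K_Z$ compact and convex, $\psi$ Hölder of exponent $\theta$, and
$$
\eta=0,\qquad c_*>0,\qquad L_F<1.
$$
Let $r_d(\theta)$ be the supremum of those $r\le1$ for which every $d$-dimensional system with $\rho(G)<r$ has such a realization.

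The rate $r_d(\theta)$ is nonincreasing in $\theta$. It is also nonincreasing in $d$, because a realization of $(s,v)\mapsto(G_as,0)$ on $S\times[-1,1]$ restricts to one of $G$.

## 4. The distance from a normed space to $L_p$

Let $u_p(t):=|t|^p$ for $0<p\le2$, and let $u_0(t):=\log|t|$.

**Definition 4.1 (Gauges and distance).** For a probability measure $\sigma$ on $\mathbb S^{d-1}$, define $N_{p,\sigma}\ge0$ by
$$
u_p(N_{p,\sigma}(h))=\int u_p(\omega\cdot h)\,d\sigma(\omega).
$$
An *$L_p$-gauge* is a positive multiple of some $N_{p,\sigma}$. It is *regular* if $\sigma$ has a smooth, strictly positive density. For a normed space $X=(\mathbb R^d,\|\cdot\|)$, set
$$
\Delta_p(X):=\inf\{K:\ \|\cdot\|\le N\le K\|\cdot\|\text{ for some $L_p$-gauge }N\},\qquad
\Delta_p(d):=\sup_X\Delta_p(X).
$$

**Lemma 4.2 (Regularization).** *Regular gauges are smooth and positive away from the origin, and they suffice in the definition of $\Delta_p(X)$. Moreover, $\Delta_p(d)\le\sqrt d$, and $p\mapsto\Delta_p(d)$ is upper semicontinuous on $[0,2]$.*

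*Proof.* If $\sigma$ has a smooth density $\varsigma$ and $O$ is orthogonal, then
$$
u_p(N_{p,\sigma}(Oe_1))=\int u_p(\omega_1)\,\varsigma(O\omega)\,d\omega .
$$
This gives smoothness and positivity. Since $\log|\omega_1|$ is square integrable, it also shows that $N_{p,\sigma}$ is continuous in $p\in[0,2]$, uniformly on the sphere.

For general $\sigma$, take a random orthogonal matrix $O$ with a smooth density supported near the identity. Averaging the rotations of $\sigma$ gives a measure $\tilde\sigma$ with a smooth density and
$$
u_p(N_{p,\tilde\sigma}(h))=\mathbb E\,u_p(N_{p,\sigma}(Oh)).\tag{4.1}
$$
Mixing in a small multiple of the uniform measure makes the density positive. Both operations increase $K$ by an arbitrarily small amount.

The class of gauges contains $|\cdot|$ and is invariant under invertible linear maps. By John's theorem we may therefore restrict to the compact family of norms with $|h|\le\|h\|\le\sqrt d\,|h|$. In particular $\Delta_p(d)\le\sqrt d$. For a fixed smooth $\sigma$, having distortion less than $K$ is an open condition on $(X,p)$. Compactness now gives upper semicontinuity. ∎

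## 5. Geometric obstruction to contracting latent transitions

Fix a normed space $X=(\mathbb R^d,\|\cdot\|)$ and $0<r<1$. Matrices carry the operator norm of $X$. The *test system* $G^{X,r}$ is
$$
S=\{\|s\|\le1\},\qquad A=\{(M,b):\|M\|\le r,\ \|M\|+\|b\|\le1\},\qquad G(s,(M,b))=Ms+b .
$$
Its action set is a convex body, and its stability rate is $r$.

**Theorem 5.1 (Contraction forces collapse).** *Let $\theta\in[0,1]$ and suppose that $r\,\Delta_{2\theta}(X)>1$.*

*(i) There is a finite set $A_0\subset A$ with the following property. If a continuous $\theta$-Hölder map $\psi$ from $S$ to a Hilbert space satisfies*
$$
D(G_ax,G_ay)\le D(x,y)\qquad(x,y\in S)\tag{5.1}
$$
*for all $a\in A_0$, then $\psi$ is constant on a set of positive volume. If (5.1) holds for all $a\in A$, then $\psi$ is constant.*

*(ii) If $\theta=0$, there is $C=C(X,r)$ such that every latent model of $G^{X,r}$ with $L_F<1$ satisfies*
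$$
\operatorname{diam}\psi(\tfrac12S)\le\frac{C\eta}{1-L_F}.
$$

### 5.1. A dual certificate and an exact averaging scheme

**Lemma 5.2 (Dual certificate).** *Suppose that $r\Delta_p(X)>1$. There are finitely many invertible rational matrices $M_i$ with $\|M_i\|<r$, a number $r_1>0$, and smooth functions $\phi_i\ge0$ supported in $\{r_1\le\|h\|\le\frac14\}$, such that*
$$
\mathcal L[f(h)]:=\sum_i\int\bigl(f(M_ih)-f(h)\bigr)\phi_i(h)\,dh
$$
*satisfies*
$$
\mathcal L[u_p(\omega\cdot h)]\ge1\qquad\text{for all }\omega\in\mathbb S^{d-1}.\tag{5.2}
$$

*Proof.* Allow all finite families of such matrices and all nonnegative $\phi_i\in C_c^\infty(\mathbb R^d\setminus\{0\})$. The functions $\omega\mapsto\mathcal L[u_p(\omega\cdot h)]$ then form a convex cone in $C(\mathbb S^{d-1})$. If the cone contains a strictly positive function, we finish by dilating and rescaling the $\phi_i$.

Otherwise, the Hahn–Banach theorem gives a probability measure $\sigma$ that is nonpositive on the cone. Hence
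$$
N_{p,\sigma}(Mh)\le N_{p,\sigma}(h)\quad\text{for almost every }h
$$
whenever $M$ is rational and invertible with $\|M\|<r$. The integrated inequalities are continuous in $M$, so rationality can be dropped.

Fix $r'<r$. Apply (4.1) with rotations so close to the identity that $\|OMO^{-1}\|<r$ whenever $\|M\|\le r'$. The resulting continuous gauge satisfies $\tilde N(Mh)\le\tilde N(h)$ for all $h$ and all $\|M\|\le r'$, including singular $M$ by density.

Given unit vectors $h,h'$ of $X$, some rank-one $M$ of norm $r'$ maps $h$ to $r'h'$. Thus $r'\tilde N(h')\le\tilde N(h)$, and $\Delta_p(X)\le1/r'$. Letting $r'\uparrow r$ contradicts the hypothesis. ∎

Put $\Omega:=\frac{1-r}4S$.

**Lemma 5.3 (Averaging with finitely many actions).** *There are a smooth $\chi\ge0$ supported in $\Omega$, with $\int\chi^2=1$, and a finite set $A_0\subset A$ with the following property. For each $i$ there is a pair of random points $(s,x)$, each with density $\chi^2$, such that $(M_i,\,x-M_is)\in A_0$.*

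*Proof.* Take a nonzero bump function $\chi_0\ge0$ supported in $\Omega$. For small $\ell>0$, set
$$
\chi:=\chi_0\Big(\ell^d\sum_{n\in\mathbb Z^d}\chi_0^2(\cdot+\ell n)\Big)^{-1/2}.
$$
Then $\chi^2dx$ projects to the uniform probability measure on the torus $\mathbb R^d/\ell\mathbb Z^d$.

Let $q$ be a common denominator of the $M_i$, and let $v$ be uniform on the torus. Both $qv$ and $(qM_i)v$ are uniform. Lift them to points $s$ and $x$ using the conditional laws of $\chi^2dx$. Then $x-M_is$ lies in the lattice $(\ell/q)\mathbb Z^d$ and has norm at most $(1-r)/2$. Only finitely many values occur, and each gives an admissible action. ∎

For a continuous Hilbert-valued map $\psi$ on $\frac12S$, define
$$
k:=e^{-D^2},\qquad \Theta(h):=\int\bigl(1-k(x,x+h)\bigr)\chi(x)^2\,dx\qquad(\|h\|\le\tfrac14).
$$
The action in Lemma 5.3 maps $(s,s+h)$ to $(x,x+M_ih)$. If these actions do not increase the latent distance of these pairs, then
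$$
\Theta(M_ih)\le\Theta(h)\quad\text{for all }i.\tag{5.3}
$$

### 5.2. Integration over scales

**Proposition 5.4 (Monotone encoders cannot spread).** *Assume (5.2) with $0\le p<2$. There are no continuous Hilbert-valued maps $\psi_n$ on $\frac12S$ and numbers $0\le t_n\to0$ with all of the following properties:*

*(a) $D_n(x,y)\to\infty$ for almost every $(x,y)$;*

*(b) $\Theta_n$ satisfies (5.3) for $t_n/r\le\|h\|\le\frac14$;*

*(c) either $p=0$ and $\sup_{\|h\|\le t_n}\Theta_n(h)\to0$, or $t_n=0$ and each $\psi_n$ is Hölder of exponent greater than $p/2$.*

*Proof.* Suppose that such sequences exist.

**Step 1: a test function in frequency.** We have $\mathcal L[f]=\int fw$ for some $w\in C_c^\infty$ with $\int w=0$. Hence
$$
W(\xi):=\mathcal L[1-\cos(\xi\cdot h)]\quad\text{satisfies}\quad |W(\xi)|\le C\min\{|\xi|^2,|\xi|^{-1}\}.\tag{5.4}
$$
For $\xi\ne0$,
$$
\int_0^\infty W(t\xi)\,\frac{dt}{t^{1+p}}=\kappa_p|\xi|^p\,\mathcal L\big[u_p(\xi\cdot h/|\xi|)\big]\ge\kappa_p|\xi|^p .
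$$
For $p>0$ this is Fubini's theorem, with $\kappa_p=\int_0^\infty(1-\cos t)\,t^{-1-p}dt$. For $p=0$ it holds with $\kappa_0=1$. Indeed,
$$
\int_0^T(1-\cos tv)\,\frac{dt}t=\log|v|+\log T+\gamma_{\rm E}+o(1)\qquad(T\to\infty),
$$
where $\gamma_{\rm E}$ is Euler's constant and the remainder is dominated by $C(1+|\log|v||)$. The functional $\mathcal L$ annihilates the terms that do not depend on $v$.

By (5.4), the range $t\ge1$ contributes $O(|\xi|^{-1})$, and the integral of the absolute value over $(0,\infty)$ is $O(|\xi|^p)$. Therefore
$$
J(\xi):=\int_0^1W(t\xi)\,\frac{dt}{t^{1+p}}\ \ge\ \frac12-Ce^{-|\xi|^2/2}\qquad\text{for all }\xi.
$$

**Step 2: a lower bound.** The Gaussian kernel on a Hilbert space is positive definite [11]. So is
$$
\Psi_n(h):=\int\chi(x)\chi(x+h)\,k_n(x,x+h)\,dx,
$$
because $\Psi_n(h-h')=\int\chi(x+h)\chi(x+h')k_n(x+h,x+h')\,dx$. By Bochner's theorem, $\Psi_n(h)=\int\cos(\xi\cdot h)\,d\mu_n(\xi)$ for a probability measure $\mu_n$.

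Property (a) gives $\int\Psi_n\to0$, and hence $\int e^{-|\xi|^2/2}d\mu_n\to0$. Thus
$$
\liminf_n\int J\,d\mu_n\ge\tfrac12.\tag{5.5}
$$

**Step 3: an upper bound.** For $\|h\|\le\frac14$, expanding a square gives
$$
1-\Psi_n(h)=\tfrac12\bigl(\Theta_n(h)+\Theta_n(-h)\bigr)+e_n(h),\tag{5.6}
$$
where
$$
0\le e_n(h):=\tfrac12\int\bigl(\chi(x)-\chi(x+h)\bigr)^2k_n(x,x+h)\,dx\le C|h|^2 .
$$
If $p>0$, then (c) and (5.6) show that $1-\Psi_n(h)=O(|h|^{p'})$ for some $p'>p$. Integrating against $t^{-1-p}dt$ along the coordinate axes gives $\int|\xi|^pd\mu_n<\infty$. In both cases Fubini's theorem therefore applies:
$$
\int J\,d\mu_n=\int_0^1I_n(t)\,\frac{dt}{t^{1+p}},\qquad I_n(t):=\int W(t\xi)\,d\mu_n=\mathcal L[1-\Psi_n(th)].
$$

Let $\bar t_n:=t_n/(rr_1)$. For $\bar t_n\le t\le1$, property (b) and (5.6) give
$$
I_n(t)\le\sum_i\int e_n(tM_ih)\,\phi_i(h)\,dh .
$$
The right side is at most $Ct^2$, and by (a) it tends to zero for each $t>0$. Since $p<2$, dominated convergence shows that this range contributes at most $o(1)$.

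The range $t<\bar t_n$ occurs only when $p=0$. The average of $1-\cos(\xi\cdot h)$ over $\|h\|\le t_n$ is at least $c\min\{1,t_n^2|\xi|^2\}$. By (5.4), (5.6), and (c),
$$
\int_0^{\bar t_n}|I_n(t)|\,\frac{dt}t\le C\int\min\{1,t_n^2|\xi|^2\}\,d\mu_n\le C'\sup_{\|h\|\le t_n}\bigl(1-\Psi_n(h)\bigr)\to0 .
$$
Hence $\limsup_n\int J\,d\mu_n\le0$, contradicting (5.5). ∎

### 5.3. Proof of Theorem 5.1

We use one observation repeatedly. For $x\ne y$ and any $x',y'$, there is an affine map $s\mapsto Ms+b$ that sends $(x,y)$ to $(x',y')$ and satisfies
$$
\|M\|=\frac{\|x'-y'\|}{\|x-y\|},\qquad b=x'-Mx.\tag{5.7}
$$
One takes $M$ of rank at most one, using a norming functional for $x-y$.

*Part (i).* Apply Lemma 5.2 with $p=2\theta$. If $\theta>0$, continuity in $p$ lets us keep (5.2), after rescaling the $\phi_i$, for some $0<p<2\theta$. Take $A_0$ from Lemma 5.3.

If every fiber of $\psi$ in $\frac12S$ were null, then $D>0$ almost everywhere on $\frac12S\times\frac12S$. The choice $\psi_n=n\psi$, $t_n=0$ would contradict Proposition 5.4. This proves the first assertion.

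In particular, $D(x,y)=0$ for some $x\ne y$. If $x'$ is interior to $S$ and $y'$ is close to $x'$, then (5.7) is an admissible action. So if (5.1) holds on all of $A$, then $\psi$ is locally constant on the interior of $S$. By continuity it is constant.

*Part (ii).* Put $\Lambda:=\operatorname{diam}\psi(\frac12S)$, $\tau:=2\eta/(1-L_F)$, and $r_0:=\min\{r,\frac14\}$. The action (5.7) is admissible whenever $x,y\in S$, $x',y'\in\frac12S$, and $\|x'-y'\|\le r_0\|x-y\|$. In that case (3.1) gives $D(x',y')\le D(x,y)+\tau$.

Every segment in $\frac12S$ can be cut into at most $2/(r_0\|x-y\|)$ such pieces. Hence
$$
D(x,y)\ge\tfrac12r_0\Lambda\|x-y\|-\tau.\tag{5.8}
$$

Suppose that (ii) fails. Replacing $\eta$ and $L_F$ by slightly larger positive bounds $\eta_n$ and $L_n<1$, we obtain models with $\Lambda_n/\tau_n\to\infty$. Rescale the latent spaces so that $\Lambda_n\to\infty$ and $\tau_n\to0$. Then (5.8) gives property (a).

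The function
$$
\operatorname{osc}_n(t):=\max\{D_n(x,x+h):x\in\Omega,\ \|h\|\le t\}
$$
is continuous and vanishes at zero. By (5.8), for large $n$ there is $t_n\to0$ with $\operatorname{osc}_n(t_n)=\tau_n$. Then $\Theta_n(h)\le\tau_n^2$ for $\|h\|\le t_n$, which is (c).

Let $s\in\Omega$ and $t_n/r\le\|h\|\le\frac14$. By (5.7), an admissible action sends $(s,s+h)$ to a pair attaining $\operatorname{osc}_n(t_n)$. Thus (3.1) gives
$$
\tau_n\le L_nD_n(s,s+h)+(1-L_n)\tau_n,
$$
so $D_n(s,s+h)\ge\tau_n$. By (3.1) again, no action increases the latent distance of this pair. This gives (b), and Proposition 5.4 is contradicted. ∎

## 6. The kernel encoder

Throughout this section, $G$ is a system, $0<p\le2$, and $\rho(G)\Delta_p(d)<1$. We first find a measure of separation that every action decreases. We then show that an increasing function of it is exactly a Hilbert distance.

**Lemma 6.1 (Adapted separation).** *There are finitely many regular $L_p$-gauges $N_j$, and smooth symmetric functions $\beta_j\ge0$ on $\mathbb R^d\times\mathbb R^d$ with bounded derivatives and $\sum_j\beta_j=1$, such that*
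$$
P(x,y;h):=\sum_j\beta_j(x,y)N_j(h)^p,\qquad \delta(x,y):=P(x,y;x-y)^{1/p}
$$
*satisfy $\delta(G_ax,G_ay)\le\lambda\,\delta(x,y)$ for some $\lambda<1$, all $a\in A$, and all $x,y\in S$.*

*Proof.* Choose $r>\rho(G)$ and $K>\Delta_p(d)$ with $\lambda:=rK<1$. Choose $T$ such that $\operatorname{Lip}(G_{\mathbf a})\le r^T$ for all $\mathbf a\in A^T$. The metric
$$
\delta_0(x,y):=\max_{0\le t<T}\ \max_{\mathbf a\in A^t}r^{-t}|G_{\mathbf a}x-G_{\mathbf a}y|
$$
satisfies $\delta_0(G_ax,G_ay)\le r\delta_0(x,y)$. By convexity, $\delta_0(x,y)=\|x-y\|_{x,y}$, where
$$
\|h\|_{x,y}:=\max_{0\le t<T}\ \max_{\mathbf a\in A^t}r^{-t}\Big|\int_0^1G_{\mathbf a}'\bigl(y+v(x-y)\bigr)h\,dv\Big|.
$$
This is a norm that depends continuously and symmetrically on $(x,y)$.

By Lemma 4.2, each point of $S\times S$ has a neighborhood on which a single regular gauge satisfies $\|\cdot\|_{x,y}\le N_j\le K\|\cdot\|_{x,y}$. Take a finite subordinate partition of unity, complete it to a partition of unity on $\mathbb R^{2d}$, and symmetrize it. Then $\delta_0\le\delta\le K\delta_0$ on $S\times S$. ∎

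Write $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$.

**Lemma 6.2 (Positivity at small bandwidth).** *Let $m(\xi)=\langle\xi\rangle^{-\nu}$ with $\nu>d$. Let $f(x,y,\xi)$ be real, smooth, symmetric in $(x,y)$, and even in $\xi$. Assume that, for some $c>0$ and every multi-index $\alpha$,*
$$
|\partial_{x,y}^\alpha f|+|\partial_{x,y}^\alpha\nabla_\xi f|\le C_\alpha m,\qquad f(x,x,\xi)\ge2c\,m(\xi).\tag{6.1}
$$
*Then, on any fixed ball $U$, the kernel*
$$
k_\varepsilon(x,y):=\int f(x,y,\xi)\,e^{i\xi\cdot(x-y)/\varepsilon}\,d\xi
$$
*is positive definite for all sufficiently small $\varepsilon>0$.*

*Proof.* Set $g(x,\xi):=m^{1/2}\bigl(f(x,x,\xi)/m-c\bigr)^{1/2}$. The function $f-cm-g(x,\xi)g(y,\xi)$ obeys the upper bounds in (6.1) and vanishes for $x=y$. By Taylor's formula it equals $(x-y)\cdot R(x,y,\xi)$, where $R$ obeys the same bounds. Integration by parts in $\xi$ gives
$$
k_\varepsilon(x,y)=\int\bigl[cm(\xi)+g(x,\xi)g(y,\xi)+i\varepsilon\operatorname{div}_\xi R\bigr]e^{i\xi\cdot(x-y)/\varepsilon}\,d\xi .
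$$

Fix finitely many points $x_j\in U$ and real coefficients $c_j$. Put
$$
v(\zeta):=\sum_jc_je^{i\zeta\cdot x_j},\qquad V(\zeta):=\int m(\xi)\,|v(\xi/\varepsilon+\zeta)|^2\,d\xi .
$$
In $\sum_{j,l}c_jc_lk_\varepsilon(x_j,x_l)$, the first term contributes $cV(0)$ and the second is nonnegative.

For the third term, multiply by a cutoff equal to one on $U\times U$ and take the Fourier transform in $(x,y)$. On $U\times U$ this gives
$$
\operatorname{div}_\xi R=\iint b(\zeta,\zeta',\xi)\,e^{i\zeta\cdot x-i\zeta'\cdot y}\,d\zeta\,d\zeta',\qquad |b|\le C_n\,m(\xi)\langle\zeta\rangle^{-n}\langle\zeta'\rangle^{-n}
$$
for every $n$. For $\varepsilon\le1$ we have $m(\xi-\varepsilon\zeta)\le C\langle\zeta\rangle^\nu m(\xi)$, and hence $V(\zeta)\le C\langle\zeta\rangle^\nu V(0)$.

Take $n>d+\nu/2$. By the Cauchy–Schwarz inequality, the third contribution has modulus at most
$$
C\varepsilon\Big(\int\langle\zeta\rangle^{-n}V(\zeta)^{1/2}d\zeta\Big)^2\le C'\varepsilon V(0).
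$$
The constant $C'$ does not depend on the points or the coefficients, so any $\varepsilon\le\min\{1,c/C'\}$ works. ∎

**Proposition 6.3 (Contracting Hilbert encoder).** *There are $\psi:S\to\ell_2$ and $L<1$ such that*
$$
D(x,y)\asymp|x-y|^{p/2},\qquad D(G_ax,G_ay)\le L\,D(x,y).
$$
*If $p=2$, then $\psi$ is $C^1$ on a neighborhood of $S$.*

*Proof.* Let $\varphi(t):=e^{-t^p}$ if $p<2$, and $\varphi(t):=(1+t)e^{-t}$ if $p=2$. Define $f$ by
$$
\varphi\bigl(P(x,y;h)^{1/p}\bigr)=\int f(x,y,\xi)\,e^{i\xi\cdot h}\,d\xi .
$$
We first verify (6.1).

**The case $p=2$.** Here $P=h^\top Q(x,y)h$ with $Q$ uniformly positive definite. Then
$$
f=c_d(\det Q)^{-1/2}\bigl(1+\xi^\top Q^{-1}\xi\bigr)^{-(d+3)/2}.
$$
This formula follows by applying $1-\partial_a$ at $a=1$ to the Fourier transform of $e^{-a|h|}$. Thus (6.1) holds with $\nu=d+3$.

**The case $p<2$: upper bounds.** Take $\nu=d+p$, and let $\vartheta\in C_c^\infty$ equal one near $h=0$. Let $v$ be either $\partial^\alpha_{x,y}(e^{-P}-\vartheta)$ or its product with a coordinate of $h$. Uniformly in $(x,y)$, the function $v$ decays rapidly and satisfies $|\partial_h^\gamma v|\le C|h|^{p-|\gamma|}$ for $h\ne0$.

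For $|\xi|\ge1$, split $v$ smoothly at radius $1/|\xi|$. The inner part has $L^1$ norm $O(|\xi|^{-d-p})$. The Fourier transform of the outer part obeys the same bound after more than $d+p$ integrations by parts. Since $\hat\vartheta$ is a Schwartz function, the upper bounds follow.

**The case $p<2$: lower bound.** The gauges are regular, so for some $c_1>0$ independent of $x$,
$$
P(x,x;h)=c_1|h|^p+\int|\omega\cdot h|^p\,d\sigma_x(\omega),
$$
where the $\sigma_x$ are positive measures of bounded mass. Hence $f(x,x,\cdot)=f_0*\pi_x$, with $f_0$ an isotropic $p$-stable density and $\pi_x$ a symmetric $p$-stable law.

The characteristic functions of the $\pi_x$ are equicontinuous at zero, so one fixed ball carries at least half of every $\pi_x$. The density $f_0$ is positive, continuous, and asymptotic to a positive multiple of $|\xi|^{-d-p}$ [20, Theorem 2.1]. This proves the lower bound.

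**The encoder.** By Lemma 6.2, for small $\varepsilon$ the kernel $\varphi(\delta/\varepsilon)$ is positive definite on an open ball containing $S$. Its feature map $\psi$ satisfies
$$
D(x,y)^2=2\bigl(1-\varphi(\delta(x,y)/\varepsilon)\bigr)\asymp|x-y|^p .
$$
The ratio $(1-\varphi(\lambda t))/(1-\varphi(t))$ is continuous, is less than one for $t>0$, and tends to $\lambda^p$ as $t\to0$. Its supremum $L^2$ over the bounded range of $\delta/\varepsilon$ is therefore less than one. Lemma 6.1 gives the contraction estimate.

If $p=2$, the kernel is $C^2$, because $v\mapsto\varphi(|v|)$ is $C^2$. The feature map of a $C^2$ kernel is $C^1$ [21, Lemma 4.34]. ∎

## 7. The critical contraction rate

### 7.1. Principal realization theorem

**Theorem 7.1 (Exact critical rate).** *For all $d\ge1$ and $\theta\in[0,1]$,*
$$
r_d(\theta)=\frac1{\Delta_{2\theta}(d)} .
$$
*More precisely:*

*(i) Every system with $\rho(G)\Delta_{2\theta}(d)<1$ has a contracting $\theta$-realization. If $\theta=1$, the encoder can be polynomial and the transition $C^{1,1}$.*

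*(ii) If $1/\Delta_{2\theta}(d)<r<1$, some smooth state-affine system with $\rho(G)\le r$ has no latent model with $\eta=0$, $L_F\le1$, and an injective $\theta$-Hölder encoder. Its action set can be taken finite, or equal to $[0,1]$.*

*Proof.* For (ii), choose $X$ with $r\Delta_{2\theta}(X)>1$ and restrict $G^{X,r}$ to the set $A_0$ of Theorem 5.1. For a scalar action, use a smooth curve in the convex set $A$ that passes through $A_0$.

We turn to (i). By Lemma 4.2, the case $\theta=0$ follows from the case of small $\theta>0$.

**Step 1: finite dimension for $0<\theta<1$.** By Lemma 4.2, choose $p\in(2\theta,2)$ with $\rho(G)\Delta_p(d)<1$. Apply Proposition 6.3. The image of $S$ is doubling, since $D\asymp|x-y|^{p/2}$.

We use [10, Theorem 1.2]. For $0<\alpha<1$ and $0<\varepsilon<\frac14$, every finite subset of $\ell_2$ admits a map $\Gamma$ into $\mathbb R^k$ with
$$
\|z-z'\|^\alpha\le|\Gamma z-\Gamma z'|\le(1+\varepsilon)\|z-z'\|^\alpha,
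$$
where $k$ depends only on $\alpha$, $\varepsilon$, and the doubling constant. A diagonal argument extends this to compact doubling sets.

Take $\alpha=2\theta/p$, and choose $\varepsilon$ with $(1+\varepsilon)L^\alpha<1$. After composing with $\Gamma$ and renaming $L$, we have a finite-dimensional encoder with
$$
D(x,y)\asymp|x-y|^\theta,\qquad D(G_ax,G_ay)\le L\,D(x,y),\qquad L<1.\tag{7.1}
$$
It is co-Lipschitz because $S$ is bounded.

**Step 2: finite dimension for $\theta=1$.** Use Proposition 6.3 with $p=2$. The finite coordinate projections of $\psi$ converge to $\psi$ in $C^1(S)$, and each of them is a $C^1$ limit of polynomial maps. Since $S$ is convex and $\psi$ is co-Lipschitz, a close enough approximation changes all latent distances by factors arbitrarily close to one. Thus (7.1) holds with a polynomial encoder.

**Step 3: the transition.** Fix $L<L'<1$. There is a map $\iota:\mathbb R^{d_a}\to\ell_2$ with $\|\iota a-\iota a'\|=|a-a'|^\theta$ [11]. By (7.1),
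$$
D(G_ax,G_{a'}y)\le LD(x,y)+C|a-a'|^\theta\le\bigl(L'^2D(x,y)^2+C'^2\|\iota a-\iota a'\|^2\bigr)^{1/2}.
$$
So $(L'\psi(x),C'\iota a)\mapsto\psi(G_ax)$ is $1$-Lipschitz on a subset of $Z\oplus\ell_2$. Extend it by Kirszbraun's theorem and project onto $K_Z:=\operatorname{conv}\psi(S)$. This defines a continuous exact transition $F_0$ on $Z\times\mathbb R^{d_a}$ that is $L'$-Lipschitz in $z$.

**Step 4: smoothing the transition for $\theta=1$.** The polynomial $\psi$ embeds a neighborhood of $S$. Let $\psi\circ\pi$ be the nearest-point projection onto the embedded manifold, and set $F_1(z,a):=\psi(G(\pi z,a))$ for $z$ near $\psi(S)$.

The map $F_1$ is $C^{1,1}$ and exact, and $\|\partial_zF_1\|\le L$ on $\psi(S)\times A$. For $z$ in a neighborhood of $\psi(S)$ and $a\in A$, we therefore have
$$
\|\partial_zF_1\|\le L',\qquad \|F_1-F_0\|_Z\le C\operatorname{dist}(z,\psi(S)).
$$

Choose a smooth logarithmic cutoff $0\le\zeta\le1$ supported in that neighborhood, equal to one near $\psi(S)$, and satisfying $|\nabla\zeta|\le\varepsilon/\operatorname{dist}(z,\psi(S))$. Choose a mollification $F_2$ of $F_0$ with $|\nabla\zeta|\,\|F_2-F_0\|_Z\le\varepsilon$.

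Then $F:=\zeta F_1+(1-\zeta)F_2$ is exact and $C^{1,1}$, and $\|\partial_zF\|\le L'+(C+1)\varepsilon<1$ for small $\varepsilon$. It is bounded, so a large ball serves as $K_Z$. ∎

### 7.2. The transition between dimensions three and four

Let $\mathcal C=\mathbf g/|g_0|$, where $\mathbf g\in\mathbb R^d$ and $g_0\in\mathbb R$ are independent standard Gaussians. For unit $\omega$, the variable $\omega\cdot\mathcal C$ is standard Cauchy. Poisson's formula gives
$$
\mathbb E\log|t+\varepsilon\,\omega\cdot\mathcal C|=\tfrac12\log(t^2+\varepsilon^2).\tag{7.2}
$$
In each lower bound below, $N$ is a regular gauge with $\|\cdot\|\le N\le K\|\cdot\|$.

**Proposition 7.2 (Low dimensions).**

*(i) $\Delta_p(2)=2^{1-1/p}$ for $1\le p\le2$.*

*(ii) $\Delta_p(3)\le e^{Cp}$ for $0\le p\le2$, with $C$ absolute, and $\Delta_p(3)\ge e^{p/9}$ for $0<p\le1$.*

*(iii) The space $X_4=\mathbb R^3\times\mathbb R$, with norm $\max\{|u|,|t|\}$, satisfies $\Delta_0(X_4)\ge e^{1/(2e^2)}$.*

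*Proof of (i).* Every $L_p$-gauge with $0<p\le2$ satisfies
$$
N(e_1+e_2)^p+N(e_1-e_2)^p\le2\bigl(N(e_1)^p+N(e_2)^p\bigr).
$$
For $X=\ell_1^2$, this gives $K\ge2^{1-1/p}$.

Conversely, every norm on the plane has the form $\|h\|=\int|\omega\cdot h|\,d\mu(\omega)$ [12]. Let $e_1,e_2$ be an Auerbach basis, and put $\gamma(\omega):=\frac12(|\omega\cdot e_1|+|\omega\cdot e_2|)$. Under the probability measure $\gamma\mu$, the function $\omega\cdot h/\gamma$ has $L_1$ norm $\|h\|$ and supremum norm at most $2\|h\|$. Its $L_p$ norm is therefore a gauge between $\|h\|$ and $2^{1-1/p}\|h\|$.

*Upper bound in (ii).* Assume $|h|\le\|h\|\le\sqrt3\,|h|$. By [14, Corollary 4.3], every norm on $\mathbb R^3$ is a multiple of some $N_{0,\sigma}$. For $|h|=1$, formula (7.2) and the inequality $\log(1+v)\le\sqrt v$ give
$$
\frac{\log2}2\,\sigma\{|\omega\cdot h|\le\varepsilon\}
\le\frac12\int\log\Big(1+\frac{\varepsilon^2}{(\omega\cdot h)^2}\Big)d\sigma
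=\mathbb E\log\frac{\|h+\varepsilon\mathcal C\|}{\|h\|}\le C\sqrt\varepsilon .
$$
Thus $Y:=\log|\omega\cdot h|\le0$ has a uniformly bounded second moment under $\sigma$. Jensen's inequality and $e^{pY}\le1+pY+p^2Y^2/2$ now yield $N_{0,\sigma}\le N_{p,\sigma}\le e^{Cp}N_{0,\sigma}$.

*Lower bound in (ii).* Take $X=\mathbb R^2\times\mathbb R$ with norm $\max\{|u|,|t|\}$. Let $v$ be uniform on the unit circle, and put $g(\lambda):=\mathbb E|v_1+\lambda|^p$.

The function $\mathbb E|v\cdot u+t|^p=|u|^pg(t/|u|)$ is an average of plane waves, so it solves the wave equation in distributions. Hence $g''=(p-\lambda\partial_\lambda)^2g$. This equation is nonsingular for $|\lambda|<1$, so there $g$ is an even power series whose coefficients satisfy
$$
(n+1)(n+2)\,c_{n+2}=(p-n)^2c_n .
$$
All coefficients are nonnegative, and therefore $g(\lambda)\ge g(0)(1+p^2\lambda^2/2)$ on $[0,1]$.

Jensen's inequality gives $g(0)\ge2^{-p}$. Consequently,
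$$
\lambda^p\le g(0)(4\lambda^2)^{p/2}\le g(0)\bigl(1-\tfrac p2+2p\lambda^2\bigr).
$$
Combining the two estimates, we obtain on $[0,1]$
$$
g(\lambda)\ge B_0\,g(0)+B_1\lambda^p,\qquad B_0:=1-\tfrac p4+\tfrac{p^2}8,\quad B_1:=\tfrac p4 .
$$
The function $t\mapsto\mathbb E(1+tv_1)^p$ is even and concave on $[-1,1]$. So $g(\lambda)\ge\lambda^pg(1)$ for $\lambda\ge1$, and the inequality extends to all $\lambda\ge0$.

For $\omega=(\omega',\omega_3)$, apply it with $\lambda=|\omega_3|/|\omega'|$, multiply by $|\omega'|^p$, and integrate against $\sigma$:
$$
\mathbb E\,N(v,1)^p\ge B_0\,\mathbb E\,N(v,0)^p+B_1N(0,1)^p .
$$
All three arguments are unit vectors of $X$. Thus $K^p\ge1+p^2/8\ge e^{p^2/9}$.

*Proof of (iii).* Let $v$ be uniform on $\mathbb S^2$, so that $v_1$ is uniform on $[-1,1]$. The function $g(\lambda):=\mathbb E\log|v_1+\lambda|$ satisfies $g(0)=-1$ and
$$
g'(\lambda)=\tfrac12\log\frac{1+\lambda}{|1-\lambda|}\ge\min\{\lambda,1/\lambda\}.
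$$
Put $B:=e^{-2}$. For $0<\lambda\le1$,
$$
g(\lambda)+1\ge\tfrac12\lambda^2=\tfrac B2(e\lambda)^2\ge\tfrac{3B}2+B\log\lambda .
$$
The inequality between the outer terms persists for $\lambda\ge1$, since there $g'\ge B/\lambda$. Equivalently,
$$
g(\lambda)\ge(1-B)g(0)+B\log\lambda+\tfrac B2 .
$$
For $\omega=(\omega',\omega_4)$, take $\lambda=|\omega_4|/|\omega'|$, add $\log|\omega'|$, and integrate:
$$
\mathbb E\log N(v,1)\ge(1-B)\,\mathbb E\log N(v,0)+B\log N(0,1)+\tfrac B2 .
$$
Hence $\log K\ge B/2$. ∎

In particular, Theorem 5.1 applies with $\theta=0$ to the explicit system $G^{X_4,\,0.94}$.

### 7.3. Sharpness of the John bound

The $L_2$-gauges are Euclidean seminorms, so $\Delta_2(d)=\Delta_2(\ell_\infty^d)=\sqrt d$. The next result shows that dropping all Hölder regularity gains nothing to leading order.

**Proposition 7.3 (High dimensions).** $\Delta_0(d)=(1-o(1))\sqrt d$.

*Proof.* The quantity $\Delta_0(d)=1/r_d(0)$ is nondecreasing in $d$, and consecutive primes $q\equiv3\pmod4$ have ratio tending to one. It therefore suffices to treat $d=q^2+q+1$ for such primes.

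We use a design construction like that of [22]. Index the coordinates by the points of the projective plane of order $q$. On each of its $d$ lines, place the $q+1$ normalized rows of a Paley Hadamard matrix. This gives $2n=d(q+1)\ge d^{3/2}$ unit vectors. Their mutual inner products have modulus at most $1/(q+1)\le d^{-1/2}$. Group them into pairs $(v_i,v_i')$.

Let $\varepsilon:=d^{-1/6}$ and $f(t):=\frac12\log(t^2+\varepsilon^2/d)$, so that $\operatorname{Lip}f=\sqrt d/(2\varepsilon)$. For independent random signs $\epsilon_i$, the contraction principle [23, Theorem 4.12] gives
$$
\mathbb E\sup_{|\omega|=1}\Big|\sum_i\epsilon_i\bigl(f(\omega\cdot v_i)-f(0)\bigr)\Big|
\le2\operatorname{Lip}(f)\,\mathbb E\Big|\sum_i\epsilon_iv_i\Big|\le\frac{\sqrt{dn}}\varepsilon .
$$
The same bound holds for the $v_i'$. After exchanging the members of suitable pairs, we may therefore assume that
$$
\frac1n\sum_if(\omega\cdot v_i)\le\frac1n\sum_if(\omega\cdot v_i')+3d^{-1/12}\qquad\text{for all }|\omega|=1.\tag{7.3}
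$$

Define
$$
\|h\|:=\max\bigl\{|h|,\ \sqrt d\,\max_i|v_i\cdot h|\bigr\}.
$$
Then $\|v_i\|=\sqrt d$ and $\|v_i'\|=1$. Put $\zeta:=\varepsilon\mathcal C/\sqrt d$. Since $\mathbb E\|\mathbf g\|\le C\sqrt{d\log d}$, we have
$$
\mathbb E\log(1+\|\zeta\|)\le\mathbb E\|\zeta\|^{1/2}\le C\varepsilon^{1/2}(\log d)^{1/4}=o(1).
$$

Finally, $\log|t|\le f(t)$, and $f(\omega\cdot v_i')=\mathbb E\log|\omega\cdot(v_i'+\zeta)|$ by (7.2). Integrating (7.3) against $\sigma$ gives
$$
\log\sqrt d\le\frac1n\sum_i\log N(v_i)\le\frac1n\sum_i\mathbb E\log N(v_i'+\zeta)+o(1)\le\log K+o(1).\qquad∎
$$

Theorem 7.1, Propositions 7.2–7.3, and monotonicity give the table in Theorem 1.1. Its final assertion follows from Theorem 5.1(ii) for $G^{X_4,\,0.94}$, because $\operatorname{diam}\psi(\frac12S)\ge c_*\operatorname{diam}(\frac12S)$.

## 8. Planning, training, and attractors as downstream corollaries

The first corollary applies the transfer argument of [1].

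**Corollary 8.1 (Planning below the critical rate).** *Let $\rho(G)<r_d(\theta)$, and let $(\psi,F)$ be a contracting $\theta$-realization. Suppose that the stage and terminal costs are $L_\ell$- and $L_g$-Lipschitz in the state. They have compatible extensions to $K_Z$ with the following property. If $\widehat F:K_Z\times A\to K_Z$ is uniformly within $\varepsilon$ of $F$, then every $\xi$-optimal horizon-$T$ plan for $\widehat F$ has true suboptimality at most*
$$
\frac{2\varepsilon\,(TL_\ell+L_g)}{c_*(1-L_F)}+\xi .
$$

*Proof.* McShane's theorem extends the costs from $\psi(S)$ with constants $L_\ell/c_*$ and $L_g/c_*$. Rollout errors satisfy $e_0=0$ and $e_{t+1}\le L_Fe_t+\varepsilon$, so $e_t\le\varepsilon/(1-L_F)$. Sum the cost errors, once for the chosen plan and once for an arbitrary competitor. ∎

**Corollary 8.2 (Training above the critical rate).** *Let $X=\ell_\infty^d$ and $d^{-1/2}<r<1$. Consider latent models $(\psi_n,F_n)$ of $G^{X,r}$, of arbitrary latent dimensions, with $\sup_n\operatorname{Lip}\psi_n<\infty$ and $L_{F_n}\le1$. If their mean-square residuals under Lebesgue measure on $S\times A$ tend to zero, then $\operatorname{diam}\psi_n(S)\to0$. In particular, the separated-pair hinge of [1] tends to its largest possible value.*

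*Proof.* Every subsequence has a further subsequence along which $D_n$ converges uniformly to some $D$ and the residual norms $R_n$ tend to zero almost everywhere. Schoenberg's criterion is closed under limits, so $D$ comes from a Lipschitz map into a Hilbert space. Passing to the limit in
$$
D_n(G_ax,G_ay)\le D_n(x,y)+R_n(x,a)+R_n(y,a)
$$
gives (5.1) almost everywhere, and then everywhere by continuity. Theorem 5.1(i) with $\theta=1$ shows that $D=0$. ∎

The last corollary shows that the passage to an iterate in [9, Theorem 4.1] is necessary, even for self-affine sets.

**Corollary 8.3 (A self-affine obstruction).** *There is a finite family of affine contractions of $X_4$ whose attractor has nonempty interior and admits no continuous injection into a Hilbert space that makes every member of the family nonexpansive.*

*Proof.* Start with the set $A_0$ for $G^{X_4,\,0.94}$. Add finitely many maps $s\mapsto s/4+b$, with $b\in\frac12S$, whose images of $\frac12S$ cover $\frac12S$. The attractor then contains $\frac12S$. The proof of the first assertion of Theorem 5.1(i) uses $\psi$ only on that set. ∎

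## 9. Discussion: scope and outlook

The obstruction concerns one-step contraction in a Hilbert norm, with an encoder that depends only on the current state. It limits architectures constrained in this way, and it limits the certificate (1.1). It does not preclude accurate planning with $L_F>1$. For example, the test system is an exact model of itself and contracts in the norm of $X$.

For $\theta=1$, our realizations have the $C^{1,1}$ regularity required of the comparator in [1]. For $\theta<1$, they lie outside those model classes, and we prove no finite-sample guarantee for them.

The construction gives no explicit bound on the latent dimension or on $1-L_F$. We have not determined the exact value of $r_4(0)$, nor what happens when $\rho(G)$ equals the critical rate. All results are analytic, and no experiments were run.

## 10. Conclusion

Stability guarantees a faithful contracting Euclidean latent model exactly in state dimensions at most three. In the plane, Hölder exponent $\frac12$ always suffices and cannot be improved. In dimension three, the best guaranteed exponent has the order of the stability margin $1-\rho(G)$. From dimension four on, requiring a contracting transition can force every exact model to collapse.

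## Declaration on AI use

This paper was written by an AI system. Its proofs have not been independently refereed.
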